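\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}

\title[Losses in $GI^X/GI^Y/1/n$ queues]
{A simple proof of the characterization theorem on losses in $GI^X/GI^Y/1/n$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abramov characterized the $GI^X/GI^Y/1/n$ queues with positive NWUE interarrival times in which the mean mass lost in a busy period equals the mean arrival batch for every capacity $n$. We give a self-contained proof based on one exact identity. It covers full rejection for all real $n>0$. It also covers partial rejection when $n$ ranges over the multiples of the mean service batch, a restriction that cannot be dropped.
\end{abstract}
\maketitle

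\section{Introduction}

\noindent A critically loaded $M/GI/1/n$ queue loses on average one customer per busy period, whatever the value of $n$. This result is due to Abramov \cite{A97}. Other proofs were given by Righter \cite{R} and Wolff \cite{W}, and batch arrivals were treated in \cite{A01,W}. Wolff's proof uses Wald's identity and also yields inequalities for renewal input. Conversely, Pek\"oz, Righter and Xia \cite{PRX} showed that for $GI/M/1/n$ queues the property forces Poisson input. Abramov \cite{A12} then gave a necessary and sufficient condition for queues with batch arrivals, batch service and NWUE interarrival times.

This note simplifies the proof of the last result. The argument in \cite{A12}, the only one we know of, works with the masses actually served, which are dependent. It conditions on the sequence of workloads, obtains a strict inequality from a theorem of Kolmogorov and Prohorov, and ends with a minimization problem. We work with the masses that the server \emph{offers} to serve, which are independent, and keep their unused part as a separate term. Wald's identity then gives an exact formula for the mean loss, which replaces all three steps.

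Let $\tau_1$ be an interarrival time, with distribution function $A(x)=1-\overline A(x)$ and mean $a$. The class NWUE is defined by the inequality $\E\{\tau_1-x\mid\tau_1>x\}\ge a$ for $x\ge0$, that is, by
\[
g(x):=\E(\tau_1-x)^+-a\overline A(x)\ge0,\qquad x\ge0.
\]

The queue is driven by four mutually independent i.i.d.\ sequences with finite means: interarrival times $\tau_i>0$, arrival masses $X_i>0$, service times $\chi_j\ge0$ with mean $b>0$, and service batches $Y_j>0$ with mean $d$. Batch $i$ arrives at time $t_i=\tau_1+\dots+\tau_{i-1}$, and the first batch finds the system empty. The server works whenever mass is present. Service $j$ lasts $\chi_j$. If it starts with mass $Q_j$ in the system, it removes $Y_j\wedge Q_j=\min(Y_j,Q_j)$ on completion; the order in which mass is served plays no role. An arrival that coincides with a completion is handled first.

The system holds at most mass $n$, including the mass in service. A batch that fits is admitted. Otherwise either the whole batch is lost (\emph{full rejection}) or only the excess is lost (\emph{partial rejection}). Let $M_L$ be the mass lost in the busy period that starts at time $0$, including any loss from the first batch. If that batch is rejected entirely, the busy period has length zero and $M_L=X_1$. Write $d\mathbb N=\{d,2d,\dots\}$.

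\begin{thm}[cf.\ Abramov \cite{A12}]\label{main}
Let $A(x)$ belong to the class NWUE. Under full rejection, $\E M_L=\E X_1$ for all real $n>0$ if and only if
\begin{equation}\label{C}
\text{arrivals are Poisson},\quad Y_1=d\text{ and }X_1\in d\mathbb N\text{ a.s.},\quad \E X_1=\frac{ad}{b}.
\end{equation}
Under either rejection policy, $\E M_L=\E X_1$ for all $n\in d\mathbb N$ if and only if \eqref{C} holds.
\end{thm}

The first assertion is the theorem of \cite{A12}. The words ``lattice with span $d$'' used there must be read as $X_1\in d\mathbb N$, since $X_1=2d$ is allowed by \eqref{C}. A comment in \cite{A12} extends the theorem to partial rejection. Remark~\ref{sharp} shows that this extension fails for unrestricted real $n$, so the second assertion is a corrected form of it. The same remark shows that the convention $\tau_i>0$ is needed.

The exact formula is Lemma~\ref{identity}. It refines the balance equations of \cite{W,A12}, and its treatment of the idle time through the mean residual life goes back to Marshall \cite{M}. The rest of the proof supplies what \cite{A12} assumes or asserts without details: finiteness of the means, vanishing of losses in an underloaded queue as $n\to\infty$, and the cases of equality. No result from queueing or renewal theory is used.

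\section{Proof of the main result}

\noindent Throughout, $A(x)$ is NWUE and either policy is in force. Note that
\begin{equation}\label{support}
0<A(x)<1\qquad\text{for all }x>0.
\end{equation}
Indeed, $A(x)=0$ would give $g(x)=-x$, and the mean residual life of a bounded variable falls below $a$ near its upper endpoint.

Let $N_A$ and $N_S$ be the numbers of arrivals (including the first) and of services in the busy period. Put
\[
T_j=\chi_1+\dots+\chi_j,\qquad M_A=\sum_{i\le N_A}X_i,\qquad U=\sum_{j\le N_S}(Y_j-Q_j)^+.
\]
Thus $U$ is the unused part of the service batches. Let $R_i$ be the time the system would need to empty after the $i$th arrival if no further batch came. Then $N_A$ is the first $i$ with $\tau_i>R_i$.

We use Wald's identity in its elementary form: if $Z_i\ge0$ are identically distributed and each $Z_i$ is independent of $\{N\ge i\}$, then termwise summation gives $\E\sum_{i\le N}Z_i=\E Z_1\,\E N$. It applies to $N_A$ and $N_S$, because $\{N_A\ge i\}$ is independent of $(\tau_i,X_i)$ and $\{N_S\ge j\}$ is independent of $(\chi_j,Y_j)$.

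\begin{lem}\label{identity}
If $\E N_A$ and $\E N_S$ are finite, then
\begin{equation}\label{key}
\E M_L-\E X_1=\Big(\frac ba\,\E X_1-d\Big)\E N_S+\E U+\frac{\E X_1}{a}\,\E\sum_{i\le N_A}g(R_i).
\end{equation}
\end{lem}

\begin{proof}
Let $I=\tau_{N_A}-R_{N_A}$ be the idle time. The mass served is $\sum_{j\le N_S}Y_j-U$, and $\sum_{i\le N_A}\tau_i=T_{N_S}+I$. By Wald's identity,
\[
\E M_L=\E X_1\,\E N_A-d\,\E N_S+\E U,\qquad a\,\E N_A=b\,\E N_S+\E I.
\]
Since $\tau_i$ is independent of the pair $(R_i,\mathbf 1\{N_A\ge i\})$,
\[
\E I-a=\E\sum_{i\le N_A}\big[(\tau_i-R_i)^+-a\mathbf 1\{\tau_i>R_i\}\big]=\E\sum_{i\le N_A}g(R_i).
\]
Eliminating $\E N_A$ and $\E I$ gives \eqref{key}.
\end{proof}

\begin{lem}\label{finite}
The means $\E N_A$ and $\E N_S$ are finite for every $n$. If $b\,\E X_1<ad$, then $\E M_L\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
For $c>0$, let $K_c$ count the services $j\le N_S$ with $Q_j\le c$. We first bound $\E K_c$ uniformly in $n$. Put $r=\lceil c/d\rceil+\lceil \E X_1/d\rceil$. Given $j$, let $\nu$ be the index of the first arrival after $T_{j-1}$, and consider the event
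\[
\{X_\nu\le\E X_1,\quad Y_j,\dots,Y_{j+r-1}\ge d,\quad \tau_\nu>\chi_j+\dots+\chi_{j+r-1}\}.
\]
It is independent of $\{N_S\ge j,\,Q_j\le c\}$, because $\{N_S\ge j,\,Q_j\le c,\,\nu=i\}$ is determined by $(\tau_l,X_l)_{l<i}$ and $(\chi_l,Y_l)_{l<j}$. Its probability $p$ depends on neither $j$ nor $n$, and $p>0$ by \eqref{support}. If both events occur, only batch $\nu$ can arrive during the next $r$ services, and these suffice to clear both $Q_j$ and $X_\nu$. Summing over $j$, we get
\begin{equation}\label{K}
p\,\E K_c\le\sum_{j\ge1}\Prob\{j\le N_S<j+r\}\le r.
\end{equation}
In particular, $\E N_S=\E K_n<\infty$.

Next we truncate, as in the usual proof of the elementary renewal theorem. Since $t_{N_A}\le T_{N_S}$, we have $\sum_{i\le N_A}(\tau_i\wedge c)\le T_{N_S}+c$. Since a service with $Q_j>c$ removes at least $Y_j\wedge c$, we have $\sum_{j\le N_S}(Y_j\wedge c)\le M_A+cK_c$. Hence
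\begin{equation}\label{trunc}
\begin{aligned}
\E(\tau_1\wedge c)\,\E N_A&\le b\,\E N_S+c,\\
\E(Y_1\wedge c)\,\E N_S&\le\E X_1\,\E N_A+c\,\E K_c.
\end{aligned}
\end{equation}
The first line gives $\E N_A<\infty$.

If $b\,\E X_1<ad$, fix $c$ with $b\,\E X_1<\E(\tau_1\wedge c)\,\E(Y_1\wedge c)$. Then \eqref{K} and \eqref{trunc} bound $\E N_A$, and so $\E M_A$, uniformly in $n$. Let $M$ be the value of $M_A$ in the queue of infinite capacity driven by the same sequences. Within a busy period, $Q_{j+1}$ equals $(Q_j-Y_j)^+$ plus the mass admitted in $(T_{j-1},T_j]$. By induction, removing the capacity limit decreases no $Q_j$, so $M_A\le M$. If $M_A\le n$, nothing is lost and $M_A=M$. Therefore
\[
M\wedge n\le M_A\qquad\text{and}\qquad M_L\le M\,\mathbf 1\{M>n\}.
\]
The first inequality gives $\E M<\infty$, and the second then gives $\E M_L\to0$.
\end{proof}

\begin{rem}\label{sharp}
Identity \eqref{key} explains the two restrictions mentioned in the introduction. Under \eqref{C} it reads $\E M_L=\E X_1+\E U$. With partial rejection and $n<d$ we have $U\ge d-n$, so $\E M_L>\E X_1$.

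Now suppose that zero interarrival times were allowed. Take full rejection and $X_i=Y_j=\chi_j=1$. Let $\tau_1$ equal $0$ or $1+\xi$ with probability $1/2$ each, where $\xi$ is exponential with mean $1$. Then $a=1$ and $g(x)=(1-x)^+/2\ge0$. For $n<1$ we have $M_L=1$ by definition. For $n\ge1$ both lemmas still hold, and a.s.\ every arrival of the busy period occurs at time $0$ or leaves at least two customers present, so $R_i\ge1$. Thus $\E M_L=1$ for all $n$, although the input is not Poisson.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Assume \eqref{C}. Then $g=0$ and $b\,\E X_1=ad$. If rejection is full or $n\in d\mathbb N$, then $Q_j\in d\mathbb N$ for all $j\le N_S$, so $U=0$. By \eqref{key}, $\E M_L=\E X_1$.

Conversely, assume that $\E M_L=\E X_1$ for all $n\in d\mathbb N$. Lemma~\ref{finite} gives $b\,\E X_1\ge ad$. The three terms on the right of \eqref{key} are then nonnegative, so each vanishes for every $n\in d\mathbb N$.

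\smallskip
\emph{The first term.} Since $\E N_S>0$ for large $n$, we get $\E X_1=ad/b$.

\smallskip
\emph{The second term.} Take $x>0$ in the support of $X_1$ and $0<y\le y'$ in the support of $Y_1$. Choose $n>x$, and let $k\ge0$ be the integer with $ky<x\le ky+y$. If $x<ky+y'$, then by \eqref{support} the event
\[
\{X_1<n,\quad Y_1+\dots+Y_k<X_1<Y_1+\dots+Y_{k+1},\quad \tau_1>T_{k+1}\}
\]
has positive probability. On it $U>0$, which contradicts $\E U=0$. So $ky+y'\le x\le ky+y$, that is, $y'=y$ and $x=(k+1)y$. Hence $Y_1=d$ and $X_1\in d\mathbb N$ a.s.

\smallskip
\emph{The third term.} We know that $g(R_i)=0$ a.s.\ on $\{N_A\ge i\}$, and we deduce that the zeros of $g$ are dense. Fix an atom $x$ of $X_1$. Put $k=x/d$ under full rejection and $k=1$ under partial rejection. For integers $i\ge m\ge1$, take $n=mkd$ and consider the event
\[
\{X_1=\dots=X_i=x,\quad t_i<T_k\}.
\]
On it $N_A\ge i$, and exactly mass $n$ is admitted from the first $i$ batches. Indeed, under full rejection less than $x$ departs before $T_k$, so precisely the first $m$ batches fit. Under partial rejection nothing departs before $T_1$, and $ix\ge n$. Since every service removes $d$, on this event
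\[
R_i=T_{mk}-t_i.
\]

Take $\beta>0$ in the support of $\chi_1$ and $\varepsilon>0$ in the support of $\tau_1$. With positive probability $X_1=\dots=X_i=x$, while $\chi_1,\dots,\chi_{mk}$ are as close as we wish to $\beta$, and $\tau_1,\dots,\tau_{i-1}$ to $\varepsilon$. Hence the closure of the zero set of $g$ contains the points
\[
mk\beta-(i-1)\varepsilon,\qquad i\ge m,\quad (i-1)\varepsilon<k\beta.
\]
By \eqref{support} and $A(0)=0$, we may take $\varepsilon$ arbitrarily small. So this closure contains $[(m-1)k\beta,\,mk\beta]$ for every $m\ge1$. As $g$ is right-continuous, $g=0$ on $[0,\infty)$. This says that
\[
a\overline A(t)=\int_t^\infty\overline A(s)\,\mathrm ds,\qquad t\ge0,
\]
whence $\overline A(t)=e^{-t/a}$. Arrivals are Poisson, and \eqref{C} is proved.
\end{proof}

\begin{thebibliography}{9}

\bibitem{A97} \textsc{Abramov, V.M.} (1997). On a property of a refusals stream. \emph{Journal of Applied Probability}, 34, 800--805.

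\bibitem{A01} \textsc{Abramov, V.M.} (2001). On losses in $M^X/GI/1/n$ queues. \emph{Journal of Applied Probability}, 38, 1079--1080.

\bibitem{A12} \textsc{Abramov, V.M.} (2012). Characterization theorem on losses in $GI^X/GI^Y/1/n$ queues. arXiv:1204.5031.

\bibitem{M} \textsc{Marshall, K.T.} (1968). Some inequalities in queuing. \emph{Operations Research}, 16, 651--665.

\bibitem{PRX} \textsc{Pek\"oz, E.A., Righter, R. and Xia, C.H.} (2003). Characterizing losses during busy periods in finite buffer systems. \emph{Journal of Applied Probability}, 40, 242--249.

\bibitem{R} \textsc{Righter, R.} (1999). A note on losses in $M/GI/1/n$ queues. \emph{Journal of Applied Probability}, 36, 1240--1243.

\bibitem{W} \textsc{Wolff, R.W.} (2002). Losses per cycle in a single-server queue. \emph{Journal of Applied Probability}, 39, 905--909.

\end{thebibliography}

\end{document}
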